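# Optimal Approximation of Budgeted Data Exchange under Linear Matroid Constraints on Loop Closure Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that search for inter-robot loop closures pay both to transmit observations and to verify candidate matches. We study the maximization of a monotone submodular objective under a transmission budget, when the verifications must be independent in a linear matroid given by a matrix. This covers total, per-robot and nested verification budgets, offloading through a capacitated network, and acyclicity constraints. Earlier guarantees for submodular objectives deteriorate with the degree of the exchange graph, even under a single verification budget. We determine the approximability of this problem exactly. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm achieves $\rho-\varepsilon$, where $\rho\approx0.3527$ is an explicit constant. Achieving $\rho+\varepsilon$ is NP-hard, already for per-robot budgets when the number of robots is part of the input. The natural relaxation has an unbounded gap. We replace it with a chain of subspaces that records load, and prove a sharp contention resolution theorem for such chains.

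## I. Introduction

A team of robots can merge its maps only after finding observations, held by different robots, that show the same place. Testing a candidate match requires one robot to transmit an observation and another to run a geometric verification. One transmission can enable many verifications, so the two decisions have to be made together.

Tian, Khosoussi, Giamou, How and Kelly [1] obtained a $(1-1/e)$-approximation for monotone submodular objectives when only transmission is limited. Their reduction depends on verifying every match that a transmitted observation enables. Once verification is limited too, the transmitted observations compete for it. Tian, Khosoussi and How [3] asked whether any constant factor is then possible for general monotone submodular objectives, under a bound on the total number of verifications.

We give a constant factor for a much wider class of verification constraints, namely all matroids given by a matrix over a finite field. The factor is optimal for this class unless NP = RP. It equals

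$$\rho=\mathbb E\big[1-e^{-M/(1+J)}\big]\approx0.35265,$$

where $M$ and $J$ are independent Poisson variables of mean one. Informally, $M$ counts the transmissions that could supply a given piece of information. Each of them shares its verification capacity with $J$ competitors.

The main difficulty is that a matroid has no fixed resources whose use can be counted. The verifications enabled by one observation span a subspace, and two such subspaces can overlap without having a verification in common. We record these overlaps in a nested sequence of subspaces, called a *flag*. The flag defines prices that a greedy algorithm can optimize exactly. An uncrossing argument then shows that a family with a short flag suffers no more contention than jobs sharing one processor (Theorem 3).

*Notation.* We write $\varphi(t)=1-e^{-t}$ and $s=1/(1+J)$, where $J$ is Poisson of mean one and independent of everything else. Averaging over $M$ gives $\rho=\mathbb E\,\varphi(\varphi(s))$. We use $\mathbf 1_I$ for an indicator vector, $|x|$ for the sum of the coordinates of $x\ge0$, and $[k]$ for $\{1,\dots,k\}$.

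## II. Related Work

Giamou et al. [2] introduced the exchange graph and related lossless exchange to vertex cover. Budgeted transmission was studied in [1]. For $b$ transmissions and $k$ verifications, [3] gives the factor $1-1/e$ for modular objectives. For submodular objectives it gives $1-\exp(-\min\{1,\gamma\})$, where $\gamma=\max\{b/k,\lfloor k/\Delta\rfloor/b\}$ and $\Delta$ is the maximum degree. This can be arbitrarily close to zero. The journal version [4] adds pairwise and individual verification budgets for modular objectives.

Selecting items from opened groups has been studied elsewhere. With one joint budget on groups and items, Cellinese et al. [5] obtain $\frac12(1-e^{-(1-1/e)})-\varepsilon$. Rubinstein et al. [6] prove hardness beyond $1-e^{-(1-1/e)}$ for a special case. In two-stage submodular maximization [7], each opened group offers a single item to each of several separate subproblems, and Stan et al. [8] obtain $\frac12(1-e^{-2})$. In our problem, a group contributes many items to one common matroid.

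Our selection procedure combines continuous greedy [9], distorted objectives [10, 11] and multiplicative weights [12]. Our rounding follows Chekuri et al. [13] in using monotone contention resolution and a correlation inequality. Fractional schemes based on Poisson counts appear in Bruggmann and Zenklusen [14]. Inequality (7) below is a form of Lorentz's rearrangement argument [15].

Packing constraints indexed by subspaces, and their uncrossing, are familiar from fractional matroid matching [16] and Brascamp–Lieb inequalities [17]. The new ingredients here are the flag as an incrementally maintained price system and the sharing theorem that it certifies. The hardness proof applies Feige's construction [18] twice, starting from label cover as stated in [19].

## III. Problem Formulation

### A. Exchange and Verification

**Definition 1 (Exchange graph [1, 2]).** An exchange graph is a simple graph $(\mathcal V,\mathcal E)$. Each vertex $v$ is an observation of size $w(v)>0$ owned by a robot. Each edge is a potential loop closure between observations of different robots.

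The objective $f:2^{\mathcal E}\to\mathbb R_{\ge0}$ is normalized, monotone and submodular (NMS), and is given by a value oracle. The D-optimality, tree-connectivity and expected-count objectives of [1] are examples.

**Definition 2 (Check).** A *check* is a pair $d=(v,e)$ with $v$ an endpoint of $e$. It means that $v$ is broadcast and used to verify $e$. Let $\mathcal D$ be the set of checks and $\mathcal D_v$ those with source $v$. For $I\subseteq\mathcal D$, let $\mathrm{src}(I)$ be its set of sources and $f(I)$ the value of its set of edges.

The function $f$ is also NMS on $\mathcal D$.

### B. Verification Constraints

The input assigns to each check a vector $a_d\in\mathbb F^n$, where $\mathbb F$ is a finite field. A set $I$ is *independent* if its vectors are linearly independent, and $\langle I\rangle$ denotes their span. Given a transmission budget $b$, the problem is

$$\text{maximize } f(I)\quad\text{s.t.}\quad I\text{ is independent},\quad w(\mathrm{src}(I))\le b.\tag{P}$$

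Feasible sets are called *plans*, and OPT is the optimal value. The model includes the following constraints.

- **Total, per-robot or per-pair budgets.** These are partition matroids. Under per-robot budgets, $(v,\{u,v\})$ is charged to the owner of $u$.
- **Nested budgets and offloading.** Simultaneous limits on robots, subteams and the team form a gammoid. So does routing checks as unit jobs through a capacitated network to processors. A representation can be found in randomized polynomial time [20].
- **Acyclicity.** Requiring the verified edges to form a forest gives a graphic matroid.

**Remark 1.** Adding the matroid polytope to the relaxation of [1] gives an unbounded gap. Take a complete bipartite graph between $b^2$ observations of unit size and $b$ observations too large to send. Let $f$ count edges, and require a forest. Then $\mathrm{OPT}=2b-1$.

Now broadcast each small observation to extent $1/b$, together with its whole star. This uses budget $b$ and has value $b^2$. Every star is a forest. The edge marginals also lie in the forest polytope, since they arise when each small observation picks one random edge.

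## IV. Algorithm and Theoretical Guarantees

All proofs are in the appendix.

**Theorem 1.** For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for (P), with any NMS objective, any observation sizes and any matroid represented over a finite field. It always returns a plan, and the expected value of that plan is at least $(\rho-\varepsilon)\mathrm{OPT}$.

**Theorem 2.** For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish instances of (P) with $\mathrm{OPT}=1$ from those with $\mathrm{OPT}\le\rho+\varepsilon$. This holds for explicit coverage objectives, unit observation sizes and per-robot verification budgets, with the number of robots part of the input.

### A. Measuring Load with Flags

**Definition 3 (Flag).** A *flag* is a chain of subspaces $\mathbb F^n=T_0\supseteq T_1\supseteq T_2\supseteq\cdots$ that is eventually zero. Its *height* is the largest $j$ with $T_j\ne0$. To *insert* a subspace $S$, perform simultaneously for all $j\ge1$

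$$T_j\leftarrow T_j+(S\cap T_{j-1}).\tag{1}$$

The height of a list of subspaces is the height reached by inserting them in order, starting from $T_1=0$.

For coordinate subspaces, $T_j$ is spanned by the coordinates used at least $j$ times, so height is maximum load. In general, $T_j$ need not be spanned by vectors of checks.

For $\beta>1$, a flag gives each subspace the *price*

$$\pi(S)=\dim S+\sum_{j\ge1}(\beta^j-\beta^{j-1})\dim(S\cap T_j).$$

**Lemma 1.** Let $n\ge1$.

1. $\pi(\mathbb F^n)\ge\beta^{\text{height}}$, and inserting $S$ increases $\pi(\mathbb F^n)$ by $(\beta-1)\pi(S)$.
2. If an independent set is partitioned into sets $O_v$, then $\sum_v\pi(\langle O_v\rangle)\le\pi(\mathbb F^n)$.
3. Given weights $g$ on $\mathcal D_v$ and $\tau>0$, an independent $I\subseteq\mathcal D_v$ maximizing $g(I)-\tau\pi(\langle I\rangle)$ can be found in polynomial time.

Let $\mathcal P$ be the convex hull of the indicator vectors of independent sets. For a demand vector $u\in\mathbb R^{\mathcal D}_{\ge0}$, the amount that can be served is

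$$r(u)=\max\{|x|:x\in\mathcal P,\ x\le u\}.$$

**Theorem 3 (Sharing).** Let $(I_c)$ be a finite list of independent sets whose spans have height at most $H$, a positive integer. Let $\lambda_c\in[0,1]^{\mathcal D}$ be supported on $I_c$. If the $\nu_c$ are independent Poisson variables of mean $1/H$, then

$$\mathbb E\,r\Big(\sum_c\nu_c\lambda_c\Big)\ \ge\ \frac1H\sum_c\sum_{d\in I_c}\mathbb E\min\{\lambda_{c,d},s\}.$$

Equality holds when the list consists of $H$ copies of one check with equal demands.

### B. Approximation Algorithm

For $x\in\mathbb R^{\mathcal D}_{\ge0}$, let $R(x)$ contain each check $d$ independently with probability $\varphi(x_d)$, and put $F(x)=\mathbb Ef(R(x))$. We scale $f$ so that $f(\mathcal D)\le1$.

A *configuration* $c$ consists of a vertex $v_c$ and independent sets $I_{c,1},\dots,I_{c,N}\subseteq\mathcal D_{v_c}$, one for each of $N$ *layers*. Its vector is $z_c=\frac1N\sum_i\mathbf 1_{I_{c,i}}$. A list $\mathcal C$ of configurations has height at most $H$ if, in every layer $i$, the list $(\langle I_{c,i}\rangle)_{c\in\mathcal C}$ does. Define

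$$X(\mathcal C,H)=\sum_{c\in\mathcal C}\nu_cz_c,$$

with independent Poisson counts $\nu_c$ of mean $1/H$.

The algorithm builds a valuable list of small height, samples from it, and rounds the sample.

**Lemma 2 (Selection).** Let $\hat w:\mathcal V\to[0,1]$ and $\eta\in(0,\frac12)$. Let $O$ be any independent set with $\hat w(\mathrm{src}(O))\le1$. Algorithm 1 runs in time polynomial in the input size and $1/\eta$. With probability at least $1-\eta$, its output $(\mathcal C,H)$ satisfies:

1. the height of $\mathcal C$ and $\sum_c\hat w(v_c)$ are both at most $(1+3\eta)H$;
2. $\mathbb EF(sX(\mathcal C,H))\ge\rho f(O)-2\eta$.

**Lemma 3 (Rounding).** Let $\mathcal C$ have height at most the positive integer $H$, and sample $X=X(\mathcal C,H)$. In time polynomial in the input size, $|X|$ and $1/\eta$, one can compute a random independent set $I$ in the support of $X$ with

$$\mathbb Ef(I)\ge\mathbb EF(sX)-\eta.$$

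Both expectations include the sampling of $X$.

### C. Computational Complexity

The algorithm uses only sampling, Gaussian elimination, greedy optimization and pipage rounding. If every observation has size at most $\varepsilon^3b$, it reaches $\rho-O(\varepsilon)$ in time polynomial in the input size and $1/\varepsilon$. Otherwise, enumerating large observations multiplies the time by $|\mathcal V|^{O(\varepsilon^{-4})}$. The polynomial is large, and we make no claim about practical running time.

## V. Conclusion & Future Work

Budgeted exchange with an NMS objective and a represented matroid on the verifications has approximation threshold $\rho$. In the worst case, arbitrary linear dependencies among verifications cost no more than per-robot budgets do.

Several questions are not settled here. The flag uses intersections of subspaces, so the proof does not cover matroids given only by an independence oracle. We also do not treat a separate transmission budget for each robot. Finally, Theorem 2 does not exclude better factors for a fixed team size or for particular objectives such as tree-connectivity.

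## Appendix

### Algorithm 1: Flag-Priced Greedy

Put $m=|\mathcal V|$, $\beta=1+\eta$ and

$$N=\Big\lceil\frac{10m|\mathcal D|^2}{\eta}\Big\rceil,\qquad H=\Big\lceil\frac{2m}\eta+\frac1{\eta^2}\ln\frac{2(1+Nn)}\eta\Big\rceil,\qquad L=mH,$$

$$q_k=\Big(1-\frac{\varphi(s)}L\Big)^{L-k},\qquad\mu_k=\frac{\eta}{1+Nn}\Big(1+\frac\eta m\Big)^{-k}.$$

Start with an empty list $\mathcal C$ and $P_w=1$. Each layer $i$ has a flag, initially of height zero, with price function $\pi_i$. For $k=1,\dots,L$:

1. Let $X=X(\mathcal C,H)$ and $\tau=H\eta\mu_k$. Define
$$\mathrm{gain}(c)=\mathbb E\big[q_k\,(F(sX+sz_c)-F(sX))\big],$$
$$\mathrm{cost}(c)=\tau\Big(\hat w(v_c)P_w+\sum_i\pi_i(\langle I_{c,i}\rangle)\Big).$$
2. For each vertex $v$, build a configuration $c_v=(v;I_1,\dots,I_N)$. Start with $z^0=0$, and for $i=1,\dots,N$:
   - Put $\omega_i=q_k\frac sN(1-\frac sN)^{N-i}$.
   - Estimate $g_i(d)=\mathbb E[\omega_i\,\partial_dF(sX+sz^{i-1})]$ to within $N^{-2}$ for every $d\in\mathcal D_v$.
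   - Choose an independent $I_i\subseteq\mathcal D_v$ maximizing the estimate of $g_i(I)-\tau\pi_i(\langle I\rangle)$.
   - Put $z^i=z^{i-1}+\mathbf 1_{I_i}/N$.
3. Estimate each $\mathrm{gain}(c_v)$ to within $1/N$, and take the $c_v$ with the largest estimated gain minus cost. If this difference is positive, append $c_v$ to $\mathcal C$, insert each of its spans into the flag of its layer, and multiply $P_w$ by $1+\eta\hat w(v)$.

Return $(\mathcal C,H)$.

### A. Standard Facts

**Poisson counts.** Let $\nu$ have independent Poisson coordinates with means $y_c$, and let $G$ have at most linear growth. Directly from the Poisson mass function,

$$\mathbb E[\nu_cG(\nu)]=y_c\,\mathbb EG(\nu+\mathbf 1_c),\qquad\frac{\partial}{\partial y_c}\mathbb EG(\nu)=\mathbb E[G(\nu+\mathbf 1_c)-G(\nu)].\tag{2}$$

Harris's inequality states that two bounded nonincreasing functions of independent variables are nonnegatively correlated [22].

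**The extension $F$.** We have $\partial_dF(x)=\mathbb E[f(R(x)\cup\{d\})-f(R(x))]\in[0,1]$, and all second partial derivatives lie in $[-1,0]$. By submodularity and monotonicity, for $x'\ge x$ and $Q\subseteq\mathcal D$,

$$F(x')+\sum_{d\in Q}\partial_dF(x')\ \ge\ \mathbb Ef(R(x')\cup Q)\ \ge\ \mathbb Ef(R(x)\cup Q).\tag{3}$$

For $x\in\mathcal P$, pipage rounding [9] returns an independent set in the support of $x$ whose expected value is at least the multilinear extension at $x$. Since $x_d\ge\varphi(x_d)$, this value is at least $F(x)$.

**Greedy filling [21].** We have

$$|u|-r(u)=\max_{Q\subseteq\mathcal D}\big(u(Q)-\dim\langle Q\rangle\big).\tag{4}$$

The increment $r(u+t\mathbf 1_d)-r(u)$ is concave in $t$ and nonincreasing in $u$.

Consider *pieces*, each having a check, a size and a nonnegative weight per unit. Scan them by decreasing weight, serving each as much as $\mathcal P$ allows. A piece of size $t$ at $d$ receives $r(u+t\mathbf 1_d)-r(u)$, where $u$ is the demand of the earlier pieces. The total weight served is the maximum possible. It equals $\int_0^\infty r(u_\xi)\,d\xi$, where $u_\xi$ is the demand of the pieces of weight at least $\xi$.

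### B. Proofs of the Guarantees

**Proof of Lemma 1.** Put $\delta_j=\dim(S\cap T_j)$.

(1) The first claim follows by telescoping, since $\dim T_j\ge1$ up to the height. Insertion increases $\dim T_j$ by $\delta_{j-1}-\delta_j$. Hence $\pi(\mathbb F^n)$ increases by

$$(\beta-1)\sum_{j\ge0}\beta^j(\delta_j-\delta_{j+1})=(\beta-1)\pi(S).$$

(2) The sum of the spaces $\langle O_v\rangle$ is direct. Thus $\sum_v\dim(\langle O_v\rangle\cap T_j)\le\dim T_j$ for every $j\ge0$.

(3) Choose a basis $B$ of $\mathbb F^n$ that contains a basis of every $T_j$. Give weight $\tau\beta^j$ to its vectors in $T_j\setminus T_{j+1}$.

Fix an independent $I$ with span $S$. Completing $I$ to a basis greedily from $B$ takes exactly $\dim T_j-\delta_j$ vectors from $T_j$, for every $j$. The heaviest completion therefore has weight $\tau\pi(\mathbb F^n)-\tau\pi(S)$. So it suffices to find a maximum-weight basis in the disjoint union of $\mathcal D_v$ and $B$, and to keep its part in $\mathcal D_v$. ∎

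**Proof of Theorem 3.** A *profile* is a nonincreasing family $\mathbf S=(S^\theta)_{0<\theta\le1}$ of subspaces. Define its demand on a subspace $T$, and the *excess* of a multiset $\mathcal R$ of profiles, by

$$\mathbf S(T)=\int_0^1\dim(S^\theta\cap T)\,d\theta,\qquad\mathrm{ex}(\mathcal R)=\max_T\Big(\sum_{\mathbf S\in\mathcal R}\mathbf S(T)-\dim T\Big).$$

Give entry $c$ the profile $S_c^\theta=\langle\{d\in I_c:\lambda_{c,d}\ge\theta\}\rangle$. Since $I_c$ is independent, $\mathbf S_c(\langle Q\rangle)\ge\lambda_c(Q)$ for all $Q$. By (4), the unserved part of $\sum_c\nu_c\lambda_c$ is at most the excess of the sampled profiles. It therefore suffices to prove

$$\mathbb E\,\mathrm{ex}\le\frac1H\sum_{c,d}\mathbb E(\lambda_{c,d}-s)_+.\tag{5}$$

*Step 1: uncrossing does not decrease the expected excess.* The dimension formula for $S\cap T$ and $S'\cap T'$ gives

$$\dim(S\cap T)+\dim(S'\cap T')\le\dim\big((S+S')\cap(T+T')\big)+\dim(S\cap S'\cap T\cap T').$$

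Let $\vee$ and $\wedge$ denote the sum and intersection of profiles at every level $\theta$. Integrating,

$$\mathbf S(T)+\mathbf S'(T')\le(\mathbf S\vee\mathbf S')(T+T')+(\mathbf S\wedge\mathbf S')(T\cap T').$$

Let $T$ and $T'$ attain $\mathrm{ex}(\mathcal R+\mathbf S)$ and $\mathrm{ex}(\mathcal R+\mathbf S')$. Apply the last inequality to $\mathbf S,\mathbf S'$, and also to each profile of $\mathcal R$ paired with itself. Since $\dim T+\dim T'=\dim(T+T')+\dim(T\cap T')$, we obtain

$$\mathrm{ex}(\mathcal R+\mathbf S)+\mathrm{ex}(\mathcal R+\mathbf S')\le\mathrm{ex}(\mathcal R+\mathbf S\vee\mathbf S')+\mathrm{ex}(\mathcal R+\mathbf S\wedge\mathbf S').\tag{6}$$

Now take two entries $\mathbf S,\mathbf S'$ of a list of profiles. Sample each with mean $(1-t)/H$, their join and meet each with mean $t/H$, and all other entries with mean $1/H$. By (2) and (6), the expected excess is nondecreasing in $t$.

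Thus replacing two entries by their join and meet does not decrease the expected excess. It also preserves the total dimension of the list at every level $\theta$.

*Step 2: uncrossing leaves at most $H$ nonzero profiles.* Insertion (1) is a sequence of such replacements. Replace $(T_1,S)$ by $(T_1+S,\ S\cap T_1)$, then replace $(T_2,\ S\cap T_1)$ by $(T_2+(S\cap T_1),\ S\cap T_2)$, and continue until the carried space is zero.

Pad the list with zero profiles, which do not affect the excess, and insert the profiles $\mathbf S_c$ in order at all levels simultaneously. This produces profiles $\mathbf T_1,\mathbf T_2,\dots$. Rule (1) is monotone under inclusion, and $S_c^\theta\subseteq\langle I_c\rangle$. The height assumption therefore gives $\mathbf T_j=0$ for $j>H$. Moreover,

$$\sum_{j=1}^H\dim T_j^\theta=\#\{(c,d):\lambda_{c,d}\ge\theta\}.$$

*Step 3: the remaining profiles share equally.* Let $\nu'_1,\dots,\nu'_H$ be their counts. The total count $K$ is Poisson of mean one. If $K=0$, the excess is zero. Otherwise the levels $\theta\le1/K$ contribute at most $\dim T$ to the total demand on any $T$. Hence

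$$\mathrm{ex}\le\sum_j\nu'_j\int_{1/K}^1\dim T_j^\theta\,d\theta.$$

By (2), the expectation of the right side is

$$\frac1H\,\mathbb E\int_s^1\#\{(c,d):\lambda_{c,d}\ge\theta\}\,d\theta,$$

which is the right side of (5). ∎

**Proof of Lemma 2.** Every estimated quantity is the mean of a samplable variable in $[0,1]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\eta$. Exponentially small errors from finite-precision sampling are absorbed in this probability. The maximizations take polynomial time by Lemma 1(3). Assume from now on that all estimates are accurate.

Let $O_v=O\cap\mathcal D_v$, and let $o_v$ be the configuration with $O_v$ in every layer. Put $\Delta_v(x)=\mathbb Ef(R(x)\cup O_v)-F(x)\ge0$. By submodularity,

$$\sum_v\Delta_v(x)\ge f(O)-F(x).$$

*One vertex.* Fix an iteration $k$ and $v\in\mathrm{src}(O)$. Put

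$$\Phi_i=F(sX+sz^i)-F(sX),\qquad\psi_i=\mathbb E\big[q_k(1-s/N)^{N-i}\Phi_i\big].$$

Then $\psi_0=0$ and $\psi_N=\mathrm{gain}(c_v)$. Taylor's theorem gives

$$\psi_i-\psi_{i-1}\ge g_i(I_i)+\mathbb E[\omega_i\Phi_{i-1}]-|\mathcal D|^2/N^2.$$

The choice of $I_i$ gives

$$g_i(I_i)-\tau\pi_i(\langle I_i\rangle)\ge g_i(O_v)-\tau\pi_i(\langle O_v\rangle)-2|\mathcal D|/N^2.$$

By (3), $g_i(O_v)+\mathbb E[\omega_i\Phi_{i-1}]\ge\mathbb E[\omega_i\Delta_v(sX)]$. Also $\sum_i\omega_i=q_k(1-(1-s/N)^N)\ge q_k\varphi(s)$. Summing over the layers,

$$\mathrm{gain}(c_v)-\mathrm{cost}(c_v)\ge\mathbb E[q_k\varphi(s)\Delta_v(sX)]-\mathrm{cost}(o_v)-3|\mathcal D|^2/N.$$

*One iteration.* Let $X_k$ and $P_k$ denote $X(\mathcal C,H)$ and $P_w+\sum_i\pi_i(\mathbb F^n)$ after iteration $k$. By Lemma 1(2) and the assumption on $O$,

$$\sum_{v\in\mathrm{src}(O)}\mathrm{cost}(o_v)\le\tau P_{k-1}.$$

Let $\mathrm{net}_k$ be the gain minus the cost of the appended configuration, or zero if none is appended. Up to an error $2/N$, it is at least zero and at least the corresponding difference for every $c_v$. Since $|\mathrm{src}(O)|\le m$,

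$$\mathrm{net}_k\ge\frac1m\Big(\mathbb E\big[q_k\varphi(s)(f(O)-F(sX_{k-1}))\big]-\tau P_{k-1}\Big)-\frac{5|\mathcal D|^2}N.$$

Define the potential $\Psi_k=\mathbb E[q_kF(sX_k)]-\mu_kP_k$, so that $\Psi_0=-\eta$. An appended configuration $c$ is sampled at least once with probability $\varphi(1/H)\ge1/H-1/H^2$. By Lemma 1(1), it also satisfies $\mu_k(P_k-P_{k-1})=\mathrm{cost}(c)/H$. Therefore

$$\begin{aligned}\Psi_k-\Psi_{k-1}&\ge\frac1L\mathbb E[q_k\varphi(s)F(sX_{k-1})]+\frac\eta m\mu_kP_{k-1}+\frac{\mathrm{net}_k}H-\frac1{H^2}\\&\ge\frac{f(O)}L\,\mathbb E[q_k\varphi(s)]-\frac{5|\mathcal D|^2}{NH}-\frac1{H^2}.\end{aligned}$$

*All iterations.* We have $\sum_kq_k\varphi(s)/L=1-(1-\varphi(s)/L)^L\ge\varphi(\varphi(s))$. The errors total $5m|\mathcal D|^2/N+m/H\le\eta$. Hence

$$\mathbb EF(sX_L)-\mu_LP_L\ge\rho f(O)-2\eta.$$

This proves the second claim. Since $F\le1$, it also gives $\mu_LP_L\le2$. By the choice of $H$,

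$$P_L\le\frac{2(1+Nn)}\eta e^{\eta H}\le e^{\eta(1+\eta)H}\le\beta^{(1+3\eta)H},$$

where the last step uses $\ln\beta\ge\eta/(1+\eta)$. Lemma 1(1) now bounds the height of each layer. Finally, $1+\eta t\ge\beta^t$ on $[0,1]$, so $P_L\ge P_w\ge\beta^{\sum_c\hat w(v_c)}$. ∎

**Proof of Lemma 3.** For $0\le x\le X$, define the separable concave function

$$B_X(x)=\sum_{d:X_d>0}X_d\int_0^{x_d/X_d}\partial_dF(\theta X)\,d\theta.$$

Integrate $\nabla F$ along the path $\theta\mapsto\min(x,\theta X)$, with the minimum taken coordinatewise. Since $\nabla F$ is nonincreasing,

$$F(x)\ge B_X(x).\tag{7}$$

To maximize $B_X$ over $x\in\mathcal P$, $x\le X$, cut coordinate $d$ into $K$ pieces of size $X_d/K$. Give piece $l$ the weight $\partial_dF(lX/K)$, estimated to within $1/K$, and fill greedily. This loses at most $3|X|/K$. Choose $K$ and the sample sizes so that the expected loss is at most $\eta$, and apply pipage rounding. By (7), it remains to prove

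$$\mathbb E\max_{x\in\mathcal P,\ x\le X}B_X(x)\ge\mathbb EF(sX).\tag{8}$$

We construct a suitable $x$ for the analysis. An *item* is a triple $\alpha=(c,i,d)$ with $d\in I_{c,i}$. In sums over items, $c$ and $d$ refer to the item's own entries. Put

$$\gamma_\alpha(\theta)=\mathbb E\,\partial_dF(\theta(X+z_c)).$$

This is a deterministic nonincreasing function with values in $[0,1]$.

*A monotone sharing rule.* Take any positive integer $K$. Give item $\alpha$ pieces $l=1,\dots,K$ at $d$, each of size $\nu_c/K$, with weights $\gamma_\alpha(l/K)$. Fill each layer greedily and separately, breaking ties in an order that does not depend on $\nu$.

When $\nu_c\ge1$, write the total received by $\alpha$ as $\nu_c\sigma_\alpha(\nu)$. The share $\sigma_\alpha\in[0,1]$ is a sum of terms

$$\frac{r(u+\nu_c\mathbf 1_d/K)-r(u)}{\nu_c},$$

where $u$ is nondecreasing in $\nu$. Thus $\sigma_\alpha$ is nonincreasing in all counts.

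The vector $x=\frac1N\sum_\alpha\nu_c\sigma_\alpha\mathbf 1_d$ is an average of $N$ points of $\mathcal P$, and $x\le X$. Jensen's inequality in each coordinate gives

$$B_X(x)\ge\frac1N\sum_\alpha\nu_c\int_0^{\sigma_\alpha}\partial_dF(\theta X)\,d\theta.$$

*Separating shares from marginal values.* Both $\mathbf 1\{\theta<\sigma_\alpha(\nu+\mathbf 1_c)\}$ and $\partial_dF(\theta(X+z_c))$ are nonincreasing in $\nu$. Applying (2), Harris's inequality and (2) again,

$$\begin{aligned}\mathbb E\Big[\nu_c\int_0^{\sigma_\alpha}\partial_dF(\theta X)\,d\theta\Big]&\ge\frac1H\int_0^1\Pr[\theta<\sigma_\alpha(\nu+\mathbf 1_c)]\,\gamma_\alpha(\theta)\,d\theta\\&=\mathbb E\Big[\nu_c\int_0^{\sigma_\alpha}\gamma_\alpha(\theta)\,d\theta\Big].\end{aligned}$$

Because $\gamma_\alpha$ is nonincreasing, the last bracket is at least the weight served to $\alpha$. So $N\,\mathbb EB_X(x)$ is at least the expected weight served in all layers.

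*Applying Theorem 3.* The pieces of $\alpha$ with weight at least $\xi$ have total size $\nu_c\lambda_\alpha(\xi)$, where

$$\lambda_\alpha(\xi)=\frac1K\,\#\{l:\gamma_\alpha(l/K)\ge\xi\}.$$

Apply Theorem 3 in every layer for every $\xi$, and integrate over $\xi$:

$$\begin{aligned}\mathbb EB_X(x)&\ge\frac1{NH}\sum_\alpha\mathbb E\int_0^1\min\{\lambda_\alpha(\xi),s\}\,d\xi\\&=\frac1{NH}\sum_\alpha\mathbb E\int_0^s\gamma_\alpha\big(\lceil K\theta\rceil/K\big)\,d\theta.\end{aligned}$$

By (2),

$$\frac1{NH}\sum_\alpha\gamma_\alpha(\theta)=\mathbb E[X\cdot\nabla F(\theta X)]=\frac d{d\theta}\mathbb EF(\theta X).$$

Letting $K\to\infty$ proves (8). ∎

**Proof of Theorem 1.** Assume that $1/\varepsilon\ge3$ is an integer. Delete every check that is not a plan on its own. If the remaining checks have value zero, return the empty plan. Otherwise scale so that $f(\mathcal D)=1$. Then $\mathrm{OPT}\ge1/|\mathcal D|$, and $\eta=\varepsilon/|\mathcal D|$ is at most $\varepsilon\,\mathrm{OPT}$.

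*Large observations.* We claim that there are a set $Y$ of at most $\varepsilon^{-4}$ vertices and a plan $O$ with $f(O)\ge(1-\varepsilon)\mathrm{OPT}$ such that $b'=b-w(Y)\ge0$. Moreover, the sources of $O$ outside $Y$ have total size at most $b'$ and individual sizes at most $\varepsilon^3b'$.

If an optimal plan has at most $\varepsilon^{-4}$ sources, let $Y$ be all of them. Otherwise sort its sources by decreasing size and form consecutive blocks of $\varepsilon^{-3}$. By submodularity, the checks of one of the first $1/\varepsilon$ blocks can be removed at a loss of at most $\varepsilon\,\mathrm{OPT}$. Remove them, and let $Y$ consist of the earlier blocks. The removed block has size at most $b'$, so each later source has size at most $\varepsilon^3b'$. This proves the claim.

The algorithm tries every $Y$ with $|Y|\le\varepsilon^{-4}$ and $w(Y)\le b$, and keeps the best result. It sets $\hat w=0$ on $Y$, deletes the other vertices larger than $\varepsilon^3b'$, and sets $\hat w=w/b'$ on the rest. Any vertex set of $\hat w$-weight at most one then has size at most $b$.

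*Sampling and rounding.* Obtain $(\mathcal C,H)$ from Lemma 2 and put $H'=\lceil(1+3\eta)H/(1-\varepsilon)\rceil$. Sample $X(\mathcal C,H')$ and compute $I$ by Lemma 3. Return $I$ if $Z=\sum_c\nu_c\hat w(v_c)\le1$, and the empty set otherwise. The output is always a plan.

Consider the correct $Y$, and condition on the conclusions of Lemma 2. By two applications of (2), $\mathbb EF(sX)$ is concave in the common mean of the counts. It vanishes at zero, so

$$\mathbb Ef(I)\ge\frac H{H'}\big(\rho f(O)-2\eta\big)-\eta\ge(\rho-O(\varepsilon))\mathrm{OPT}.$$

*Overflow.* We have $\mathbb EZ\le1-\varepsilon$ and $\mathrm{Var}\,Z\le\varepsilon^3$. If $Z>1$, the sources of $I$ split into at most $2Z+1\le3Z$ sets of $\hat w$-weight at most one. Hence $f(I)\le3Z\cdot\mathrm{OPT}$. On the same event $Z-\mathbb EZ\ge\varepsilon Z$, so $Z\le Z^2\le(Z-\mathbb EZ)^2/\varepsilon^2$. Discarding $I$ on this event therefore loses at most $3\varepsilon\,\mathrm{OPT}$ in expectation.

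Accounting for the failure probability $\eta$ and rescaling $\varepsilon$ completes the proof. ∎

### C. Proof of Hardness

Apart from $\varphi$, $\rho$, $f$ and $b$, notation in this subsection is local. Let $\Lambda(\theta)=\mathbb E\,\varphi(M/(1+J))$ for independent Poisson variables $M,J$ of mean $\theta$. Thus $\Lambda(1)=\rho$.

**Lemma 4.** With $\kappa=\Lambda'(1)$, we have $0<\kappa<\rho$ and $\Lambda(\theta)\le\rho+\kappa(\theta-1)$ for all $\theta\ge0$.

**Proof.** Put $t_j=1+\varphi(1/(1+j))$. Averaging over $M$ gives $\Lambda(\theta)=1-\sum_{j\ge0}\theta^je^{-\theta t_j}/j!$. Hence

$$\rho=1-\sum_{j\ge0}\frac{e^{-t_j}}{j!}\in(0.352,0.353),\qquad\kappa=\sum_{j\ge0}\frac{(t_j-j)e^{-t_j}}{j!}\in(0.181,0.182).$$

The terms with $j>10$ contribute less than $10^{-6}$ to either sum.

Condition on $M+J=n$, and let $A_n=\mathbb E\,\varphi(B/(1+n-B))$ with $B\sim\mathrm{Bin}(n,\frac12)$. Then

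$$p(\theta):=e^{2\theta}\big(\Lambda(\theta)-\rho-\kappa(\theta-1)\big)=\sum_{n\ge0}d_n\frac{(2\theta)^n}{n!},\qquad d_n=A_n-\rho-\kappa\Big(\frac n2-1\Big).$$

To three decimals, $A_1=0.316$, $A_2=0.413$, $A_4=0.493$ and $A_5=0.515$. For every $n$, $\mathbb E[B/(1+n-B)]=1-2^{-n}$, so $A_n\le\varphi(1)<0.633$ by Jensen's inequality. Consequently $d_1,d_2>0$, and $d_n<0$ for all $n\ge4$.

It follows that

$$\frac{p'(\theta)}{\theta^2}=\sum_{n\ge1}\frac{2^nd_n}{(n-1)!}\,\theta^{n-3}$$

is strictly decreasing for $\theta>0$. Since $p(1)=p'(1)=0$, the maximum of $p$ is zero. ∎

**Proof of Theorem 2.** We use the following result [19, Proposition 3.2]. For every integer $k\ge2$ and $\delta>0$, there is a constant $R$ for which the following problem is NP-hard. The input is a regular $k$-uniform hypergraph $(A,\Gamma)$ with ordered hyperedges, an alphabet $\Sigma$, and maps $p_{\gamma,j}:\Sigma\to[R]$. A labeling of $A$ gives each hyperedge $\gamma$ its $k$ projected labels. One must distinguish two cases.

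- **Yes:** some labeling makes all $k$ projections equal on every hyperedge.
- **No:** every labeling makes two projections equal on at most a $\delta$ fraction of the hyperedges.

Let $1/\varepsilon$ be an integer, and take $k=\varepsilon^{-3}$, $\delta=\varepsilon^5/k^2$ and $b=|A|$.

*Construction.* A *hub* is a pair $h=(u,\ell)\in A\times\Sigma$. If $u$ is the $j$-th vertex of $\gamma$, the *channel* of $h$ at $\gamma$ is $(j,a)$ with $a=p_{\gamma,j}(\ell)$. Put $\Omega=\Gamma\times[k]^R$ and

$$\Omega_h=\{(\gamma,U):h\text{ has a channel }(j,a)\text{ at }\gamma\text{ and }U_a=j\}.$$

For $W\in[k]^R$, let $W[a\leftarrow j]$ be $W$ with coordinate $a$ overwritten by $j$.

One robot owns all hubs as observations and has verification budget zero. Each element of $\Omega$ is a further robot, with verification budget $b$. All observations have unit size, and the transmission budget is $b$.

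For every hub $h$, robot $(\gamma,U)\in\Omega_h$ and hub $h'$, create an edge from $h$ to a new observation owned by $(\gamma,U)$. The objective $f$ is the covered fraction of the universe $\Gamma\times[k]^R\times[k]^R\times\Omega$. If $(j,a)$ is the channel of $h$ at $\gamma$, this edge covers

$$\{(\gamma,C,W,\omega):\ C_a=j,\ \ W[a\leftarrow j]=U,\ \ \omega\in\Omega_{h'}\}.$$

The construction has polynomial size. The budgets are represented by Vandermonde blocks over a sufficiently large prime field. Since the first robot cannot verify, every source in a plan is a hub.

*Yes case.* Let $S$ be the $b$ hubs of a satisfying labeling. At each $\gamma$, their channels are $(1,a),\dots,(k,a)$ for a single $a$. So the sets $\Omega_h$, $h\in S$, partition $\Omega$.

Verify all edges with $h,h'\in S$. Each robot in $\Omega$ performs exactly $b$ checks. The point $(\gamma,C,W,\omega)$ is covered by taking $j=C_a$, $U=W[a\leftarrow j]$ and the $h'\in S$ with $\omega\in\Omega_{h'}$. Thus $\mathrm{OPT}=1$.

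*No case: most hyperedges have distinct projections.* Let $S$ be any set of at most $b/\varepsilon$ hubs. Let $m_\gamma$ count its hubs at vertices of $\gamma$, and let $n_\gamma\le m_\gamma$ count their distinct channels at $\gamma$. By regularity, $\mathbb E_\gamma m_\gamma=k|S|/b$.

Call $\gamma$ *good* for $S$ if $m_\gamma\le k/\varepsilon^2$ and these channels have distinct second coordinates. By Markov's inequality, the first condition fails on at most an $\varepsilon$ fraction of hyperedges.

Label each vertex uniformly at random from its hubs in $S$, or arbitrarily if it has none. A hyperedge that fails only the second condition receives two equal projections with probability at least $\varepsilon^4/k^2$. Such hyperedges therefore form at most a $\delta k^2/\varepsilon^4=\varepsilon$ fraction. So all but a $2\varepsilon$ fraction are good.

For good $\gamma$, the total variation distance between $\mathrm{Bin}(n_\gamma,1/k)$ and the Poisson law of mean $n_\gamma/k$ is at most $n_\gamma/k^2\le\varepsilon$ [23].

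*No case: covering $\Omega$.* For every $t\ge0$ and every set $S$ of at most $tb$ hubs,

$$\frac1{|\Omega|}\Big|\bigcup_{h\in S}\Omega_h\Big|\le\varphi(t)+3\varepsilon.\tag{9}$$

For $t>1/\varepsilon$, the right side exceeds one. Otherwise, the fraction covered at a good $\gamma$ is $1-(1-1/k)^{n_\gamma}\le\varphi(n_\gamma/k)+\varepsilon$. Jensen's inequality then gives (9).

*No case: the value of a plan.* Fix a plan with source set $S$. Take a hyperedge $\gamma$ that is good for $S$, with channels $(j_i,a_i)$ for $i\in[n_\gamma]$. Put $Q(U)=\{i:U_{a_i}=j_i\}$. Let $b\,x_i(U)$ be the number of checks performed by robot $(\gamma,U)$ whose source has channel $i$ at $\gamma$. That robot's budget gives

$$\sum_{i\in Q(U)}x_i(U)\le1.\tag{10}$$

By (9), the fraction of points covered at $\gamma$ is at most

$$\mathbb E_{C,W}\,\varphi\Big(\sum_{i\in Q(C)}x_i\big(W[a_i\leftarrow j_i]\big)\Big)+3\varepsilon.\tag{11}$$

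Since the $a_i$ are distinct, $Q(C)$ and $Q(W)$ are independent random sets that contain each index independently with probability $1/k$. They intersect with probability at most $n_\gamma/k^2\le\varepsilon$.

Condition on their being disjoint, with sizes $M'\ge1$ and $J'$. Choose $i$ uniformly from $Q(C)$ and put $U=W[a_i\leftarrow j_i]$. Then $Q(U)=Q(W)\cup\{i\}$ is a uniform set of size $J'+1$, and $i$ is a uniform element of it. Given this set and $i$, the string $U$ is uniform among the strings with that value of $Q$. Hence $i$ is uniform in $Q(U)$ given $U$, and (10) yields

$$\mathbb E\,x_i(U)\le\frac1{1+J'}.$$

By Jensen's inequality, the conditional expectation in (11) is at most $\varphi(M'/(1+J'))$. This bound also holds when $M'=0$.

Unconditionally, $M'$ and $J'$ are independent binomial variables. Allowing $\varepsilon$ for an intersection and $2\varepsilon$ for replacing them by Poisson variables, we bound (11) by $\Lambda(n_\gamma/k)+6\varepsilon$.

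Finally, average over $\gamma$. The line in Lemma 4 is positive and increasing on $[0,\infty)$, and $\mathbb E_\gamma n_\gamma\le k$ because $|S|\le b$. The value of the plan is therefore at most

$$\rho+\kappa\big(\mathbb E_\gamma n_\gamma/k-1\big)+8\varepsilon\le\rho+8\varepsilon.$$

Rescaling $\varepsilon$ completes the proof. ∎
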